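# Minimality and Uniqueness of the Fitzpatrick Gap Function among Natural Gap Rules

Claude

*Autonomous unpublished manuscript*

**Abstract** Borwein and Dutta derived from the Fitzpatrick function a gap function $G_T$ for the inclusion $0\in T(x)$, and stated a minimality theorem for it. We sharpen minimality to a classification. Suppose that a gap function, not necessarily convex, is assigned to every maximal monotone operator in every finite dimension. Suppose also that the assignment is independent of affine coordinates, ignores decoupled subproblems that are already solved, and is lower semicontinuous under graph convergence. We prove that it is then a fixed nondecreasing function of $G_T$. None of the three conditions can be dropped. The conclusion persists for rules defined only on monotone variational inequalities, and for quasi-convex rules defined only on smooth monotone equations. For rules defined only on convex minimization problems, and normalized on one linear program, $G_{\partial f}$ is the smallest and $f-\inf f$ is the largest. Their best constants in the strong Fitzpatrick inequality range from $1/2$ to $\pi/4$.

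**Keywords** Maximal monotone operator · gap function · Fitzpatrick function · graph convergence · variational inequality · error bounds

**Mathematics Subject Classification** 47H05 · 49J53 · 90C33

## 1 Introduction

This article asks how much freedom there is in choosing a gap function for a maximal monotone inclusion. A gap function is a nonnegative function that vanishes exactly at the solutions, and many constructions are in use; see, for instance, Fukushima [1] and Larsson and Patriksson [2]. Borwein and Dutta [3] singled out $G_T=F_T(\cdot,0)$, where $F_T$ is the Fitzpatrick function of $T$. Their Theorem 3.1 describes $G_T$ as the smallest translation invariant gap function.

The proof of that theorem rests on the minimality of $F_T$ among convex representations of $T$, due to Fitzpatrick [4]. It therefore covers competitors $\varphi$ for which $\varphi_{T-x^*}(x)+\langle x,x^*\rangle$ is jointly convex in $(x,x^*)$. Some restriction is needed, since $G_T/2$ is also a convex gap function. Joint convexity, however, is a strong demand, and it does not determine the gap function. An operator usually has many representations (Burachik and Svaiter [5]); those with only one are studied by Armeniakos and Daniilidis [6].

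We replace joint convexity by three conditions on the way the gap function depends on the problem. It should not depend on the coordinates. It should not change when an independent, solved problem is appended. Upper bounds on it should pass to limits. We call such a rule *natural*.

Our main result is that the natural rules for maximal monotone inclusions are exactly the rescalings $\theta\circ G_T$. After a normalization, $G_T$ is thus the only one, and joint convexity becomes a conclusion. This complements Fitzpatrick's theorem, which concerns a single operator. We need the rule to be given in all finite dimensions. In one fixed dimension uniqueness fails, and we prove minimality up to a constant for homogeneous rules.

We know of no earlier classification of this kind. The viewpoint resembles the characterization of the Legendre transform by Artstein-Avidan and Milman [7]. Our use of extra variables to make a given point a solution is reminiscent of homogeneous embeddings [8].

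The principal tool of [3] is the strong Fitzpatrick inequality with constant $1/4$ (see Voisei and Zălinescu [9]). The sharp constant is $1/2$. In Hilbert space this follows from Carlier's inequality [10], and for Banach spaces we refer to Combettes and Mayrand [11] and Yang [12]. Our classification shows that no other normalized natural rule on all maximal monotone operators can give a better constant. For convex minimization there is room to improve. In Euclidean space we raise the constant $1/2$ for the Fenchel–Young gap [12, Corollary 4.2] to the optimal value $\pi/4$.

Section 2 defines natural rules. Section 3 proves minimality, and Section 4 proves uniqueness, first for inclusions and then for equations. Section 5 treats error bounds, and Section 6 gives examples showing that the hypotheses are needed. Two approximation lemmas are proved in the Appendix.

## 2 Monotone Inclusions and Gap Rules

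### 2.1 Operators and Their Limits

All operators are maximal monotone and act on Euclidean spaces $\mathbb R^n$, $n\ge1$. For background we refer to [13, Chapters 4 and 12]. The *Fitzpatrick gap function* of $T$ is

$$G_T(x):=\sup_{(y,y^*)\in\operatorname{gph}T}\langle y^*,x-y\rangle. \tag{1}$$

It is convex, takes values in $[0,\infty]$, and vanishes exactly on $T^{-1}(0)$ [3,4].

By Minty's theorem, for $\lambda>0$ the map $(y,y^*)\mapsto y+\lambda y^*$ is a bijection of $\operatorname{gph}T$ onto $\mathbb R^n$ with Lipschitz inverse. The Yosida approximation, given by $T_\lambda(y+\lambda y^*):=y^*$, is monotone and Lipschitz.

We write $T_k\to T$ for Painlevé–Kuratowski convergence of the graphs, which is metrizable. To verify it, it suffices to show that each point of $\operatorname{gph}T$ is a limit of points of $\operatorname{gph}T_k$. Indeed, every cluster point of the graphs is then monotonically related to $\operatorname{gph}T$, and so belongs to it.

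The product of two operators is $(T\times Z)(x,z):=T(x)\times Z(z)$. For an affine map $Bx=Ax+b$, the *pullback* of $T$ is

$$T^B(x):=A^{\top}T(Ax+b).$$

It is maximal monotone when $B$ is invertible, and for every $B$ when $T$ is a continuous map on the whole space. Products, and pullbacks by a fixed invertible map, preserve graph convergence.

We denote by $O_m$ the zero map on $\mathbb R^m$ and by $N_m$ the normal cone operator of $\{0\}\subset\mathbb R^m$. A map $F:\mathbb R^n\to\mathbb R^n$ is *regular* if it is $C^\infty$, Lipschitz and strongly monotone. Regular maps have finite gap functions.

### 2.2 Natural Rules

A *class* is a family of operators that is closed under products and under pullbacks by invertible affine maps. The main examples are:

- $\mathcal M$, all maximal monotone operators;
- $\mathcal V$, the operators $F+N_C$ of variational inequalities, with $F$ continuous and monotone on $\mathbb R^n$ and $C$ nonempty, closed and convex;
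- $\mathcal D$, the subdifferentials of proper lower semicontinuous convex functions.

**Definition 2.1** A *gap rule* on a class $\mathcal C$ assigns to each $T\in\mathcal C$ a function $\varphi_T$ with values in $[0,\infty]$ and zero set $T^{-1}(0)$. It is *natural* if the following hold for operators in $\mathcal C$.

(R1) $\varphi_{T^B}(x)=\varphi_T(Bx)$ for every invertible affine map $B$.

(R2) $\varphi_{T\times Z}(x,z)=\varphi_T(x)$ whenever $0\in Z(z)$.

(R3) $\varphi_T(x)\le\liminf_k\varphi_{T_k}(x)$ whenever $T_k\to T$.

By (R1), we may always translate the point under consideration to the origin.

To fix units we use the linear program $\min\{t:t\ge0\}$. Its operator is $L:=1+N_{[0,\infty)}$, and $G_L(t)=t$ for $t\ge0$. A rule on a class containing $L$ is *normalized* if $\varphi_L(t)=t$ for all $t\ge0$.

A *scale* is a nondecreasing, left-continuous function $\theta:[0,\infty]\to[0,\infty]$ that vanishes exactly at $0$.

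**Proposition 2.1** *For every scale $\theta$, the rule $T\mapsto\theta\circ G_T$ is natural on every class.*

*Proof:* Formula (1) gives $G_{T^B}=G_T\circ B$ for invertible $B$, and

$$G_{T\times Z}(x,z)=G_T(x)+G_Z(z). \tag{2}$$

Suppose that $T_k\to T$ and $x_k\to x$. Approximating each point of $\operatorname{gph}T$ by points of $\operatorname{gph}T_k$, we obtain

$$G_T(x)\le\liminf_k G_{T_k}(x_k). \tag{3}$$

Hence $G$ is natural. A scale is nondecreasing and lower semicontinuous, so composition with it preserves (R1)–(R3). □

## 3 Minimality

### 3.1 Transferring a Gap from One Problem to Another

The next lemma produces an operator $T$ from a single graph point of an unrelated operator $S$, using an auxiliary operator $Z$ and changes of coordinates.

**Lemma 3.1 (Transfer)** *Let $T$, $S$ and $Z$ act on $\mathbb R^n$, $\mathbb R^m$ and $\mathbb R^n\times\mathbb R^m$, respectively. Let $(w,w^*)\in\operatorname{gph}S$ and $\eta>0$, and suppose that*

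$$(y^*,-w^*+e)\in Z(y,w+e)\quad\text{for all }(y,y^*)\in\operatorname{gph}T,\ \|e\|\le\eta. \tag{4}$$

*Then there are invertible linear maps $A_k$ such that $(S\times Z)^{A_k}\to T\times O_m\times N_m$.*

*Proof:* For $y\in\mathbb R^n$ and $u,v\in\mathbb R^m$ put

$$A_k(y,u,v):=(kv,\ y,\ kv-u/k).$$

This map is invertible, and

$$A_k^{\top}(b^*,y^*,a^*)=\big(y^*,\ -a^*/k,\ k(b^*+a^*)\big).$$

A point in the graph of $T\times O_m\times N_m$ has the form $((y,u,0),(y^*,0,v^*))$ with $(y,y^*)\in\operatorname{gph}T$. Fix such a point. Minty's theorem provides $(b_k,b_k^*)\in\operatorname{gph}S$ with

$$b_k+b_k^*=w+w^*+(u+v^*)/k,$$

and $(b_k,b_k^*)\to(w,w^*)$. Set $e_k:=b_k-u/k-w$ and $a_k^*:=-w^*+e_k$. Then $e_k\to0$ and $k(b_k^*+a_k^*)=v^*$.

For large $k$, (4) gives $(y^*,a_k^*)\in Z(y,b_k-u/k)$. Consequently

$$(y^*,-a_k^*/k,v^*)\in(S\times Z)^{A_k}(y,u,b_k/k).$$

These graph points converge to the one we fixed. □

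If moreover $0\in Z(0)$ and all these operators belong to $\mathcal C$, then every natural rule on $\mathcal C$ satisfies

$$\varphi_T(0)=\varphi_{T\times O_m\times N_m}(0)\le\liminf_k\varphi_{(S\times Z)^{A_k}}(0)=\varphi_S(0). \tag{5}$$

### 3.2 The Smallest and the Largest Rule

**Theorem 3.1 (Minimality without convexity)** *Let $\varphi$ be a natural rule on a class $\mathcal C\supseteq\mathcal D$. Put $\theta(t):=\varphi_L(t)$ for $0\le t<\infty$ and $\theta(\infty):=\sup_{0\le t<\infty}\theta(t)$. Then $\theta$ is a scale, and*

$$\varphi_T(x)\ge\theta(G_T(x))\quad\text{for all }T\in\mathcal C\text{ and all }x, \tag{6}$$

$$\varphi_{\partial f}(x)\le\theta(f(x)-\inf f)\quad\text{for all }\partial f\in\mathcal D\text{ and all }x. \tag{7}$$

*In particular, $G$ is the smallest normalized natural rule on $\mathcal C$. On $\mathcal D$, the largest one is $f-\inf f$.*

*Proof:* We first show that, for $S\in\mathcal C$,

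$$f(x)-\inf f<G_S(z)\quad\Longrightarrow\quad\varphi_{\partial f}(x)\le\varphi_S(z). \tag{8}$$

Assume that $x=0$ and $z=0$. Both $f(0)$ and $\inf f$ are finite. Choose $(w,w^*)\in\operatorname{gph}S$ and $\eta>0$ with

$$f(0)-\inf f+\eta(\|w\|+\|w^*\|)<-\langle w,w^*\rangle.$$

Let $h(e)$ equal $\|e\|^2/2$ for $\|e\|\le\eta$ and $\eta\|e\|-\eta^2/2$ otherwise. This function is convex and differentiable, and $0\le h(e)\le\eta\|e\|$. Define

$$g(y,a):=f(y)-\langle w^*,a\rangle+h(a-w),\qquad \zeta:=\max\{g,\,g(0,0)\}.$$

Then $\zeta$ is proper, lower semicontinuous and convex, and the origin minimizes it. For $\|e\|\le\eta$ and any $y$,

$$g(y,w+e)\ge\inf f-\langle w,w^*\rangle-\eta\|w^*\|>f(0)+\eta\|w\|\ge g(0,0).$$

Thus $\zeta\ge g$ with equality at $(y,w+e)$, so every subgradient of $g$ at that point is a subgradient of $\zeta$. Hence $Z:=\partial\zeta$ satisfies (4) with $T=\partial f$, and (5) proves (8).

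Apply (8) with $\partial f=L$. We get $\theta(t)\le\varphi_S(z)$ whenever $0\le t<G_S(z)$. The choice $S=L$ shows that $\theta$ is nondecreasing. By (R1) and (R3), applied to translates of $L$, it is lower semicontinuous. It is therefore a scale, and (6) follows on letting $t$ increase to $G_S(z)$. The case $G_S(z)=0$ is trivial.

For (7), put $t:=f(x)-\inf f$. If $t=0$, both sides vanish. If $0<t<\infty$, put $f_k:=(1-1/k)f$ for $k\ge2$. If $t=\infty$, let $f_k$ be the sum of $\|\cdot\|^2/(2k)$ and the Moreau envelope of $f$ with parameter $1/k$. In either case $\partial f_k\to\partial f$ and $f_k(x)-\inf f_k<t$. Now (8), with $S=L$, gives $\varphi_{\partial f_k}(x)\le\theta(t)$, and (R3) gives (7).

Finally, $f-\inf f$ is a normalized gap rule on $\mathcal D$ satisfying (R1) and (R2). Rockafellar's formula for recovering $f$ from $\partial f$ [14, Theorems 24.8 and 24.9 and their proofs] yields

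$$f(x)-\inf f=\sup\Big\{\sum_{j=1}^p\langle y_j^*,y_{j-1}-y_j\rangle:\ p\ge1,\ y_0=x,\ y_j^*\in\partial f(y_j)\ (1\le j\le p)\Big\}. \tag{9}$$

Each sum depends continuously on finitely many graph points, so (R3) follows as in (3). □

**Remark 3.1** Fixing $p$ in (9) gives further normalized natural rules on $\mathcal D$. They come from the higher order Fitzpatrick functions of Bartz et al. [15], and $p=1$ gives $G$. The two extremes differ: for $f(x)=x^2/2$ we have $G_{\partial f}(x)=x^2/4$. ◇

A weaker form of minimality holds without changing the dimension.

**Proposition 3.1 (Fixed dimension)** *Fix $n$. Suppose that gap functions $\varphi_T$ are assigned to all maximal monotone operators on $\mathbb R^n$ so that (R1) and (R3) hold and $\varphi_{\lambda T}=\lambda\varphi_T$ for $\lambda>0$. Then there is $c>0$ such that $\varphi_T\ge c\,G_T$ for every such $T$.*

*Proof:* Let $\mathcal K$ be the set of operators whose graphs contain $(-e_1,e_1)$. Their resolvents are firmly nonexpansive and send $0$ to $-e_1$. By the theorems of Arzelà–Ascoli and Minty, $\mathcal K$ is compact for graph convergence. Monotonicity excludes $0\in T(0)$ for $T\in\mathcal K$. Hence (R3) gives $c>0$ with $\varphi_T(0)\ge c$ on $\mathcal K$.

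Now take any $T$ and $(y,y^*)\in\operatorname{gph}T$ with $s:=-\langle y,y^*\rangle>0$. Let the columns of $A$ be $-y$ followed by a basis of $(y^*)^\perp$. Then $A$ is invertible and $s^{-1}T^A\in\mathcal K$, so $\varphi_T(0)\ge cs$. Take the supremum over the graph and translate. □

## 4 Uniqueness

### 4.1 Inclusions and Variational Inequalities

When $Z$ need not be a subdifferential, the number $G_T(0)$ is the only obstruction to the limits in Lemma 3.1. This is a statement about operators alone.

**Theorem 4.1 (Comparison of gaps)** *Let $T$ and $S$ be maximal monotone on $\mathbb R^n$ and $\mathbb R^m$. The following are equivalent.*

*i) $G_T(0)\le G_S(0)$.*

*ii) There are regular maps $Z_k$ on $\mathbb R^{n+m}$ with $Z_k(0)=0$, and invertible linear maps $A_k$, such that $(S\times Z_k)^{A_k}\to T\times O_m\times N_m$.*

*Proof:* Since $G$ is natural, ii) implies i).

For the converse, let $\mathcal R$ be the closure of the set of operators $(S\times Z)^A$, where $A$ is linear and invertible and $Z$ is regular with $Z(0)=0$. By metrizability, it suffices to show that $T\times O_m\times N_m\in\mathcal R$. By Lemma A.1, $\mathcal R$ contains $(S\times Z)^A$ for every maximal monotone $Z$ with $0\in Z(0)$. In view of Lemma 3.1, we are done whenever such a $Z$ satisfies (4).

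Suppose first that $G_T(0)<G_S(0)$. Choose $(w,w^*)\in\operatorname{gph}S$ with $-\langle w,w^*\rangle>G_T(0)$. Then choose $\eta>0$ so that

$$\langle w+e,-w^*+e\rangle\ge G_T(0)\quad\text{for }\|e\|\le\eta.$$

The set

$$\Gamma:=\big\{\big((y,w+e),(y^*,-w^*+e)\big):(y,y^*)\in\operatorname{gph}T,\ \|e\|\le\eta\big\}$$

is monotone, being a product of two monotone sets. Since $\langle y,y^*\rangle\ge-G_T(0)$ on $\operatorname{gph}T$, every point of $\Gamma$ satisfies

$$\langle y,y^*\rangle+\langle w+e,-w^*+e\rangle\ge0.$$

Thus $\Gamma\cup\{(0,0)\}$ is monotone, and any maximal monotone extension of it serves as $Z$.

If $G_T(0)=G_S(0)=0$, take $w=w^*=0$ and $Z=T\times\mathrm{Id}$.

If $G_T(0)=G_S(0)\in(0,\infty]$, Lemma A.1 gives regular maps $F_j\to T$ with $G_{F_j}(0)<G_S(0)$. By the first case, $F_j\times O_m\times N_m\in\mathcal R$. As $\mathcal R$ is closed, the proof is complete. □

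The following lemma turns comparisons into a formula.

**Lemma 4.1** *Let $\varphi$ be a natural rule on a class $\mathcal C$ containing the regular maps. Suppose that $\varphi_F(0)\le\varphi_S(0)$ whenever $F$ is regular, $S\in\mathcal C$ and $G_F(0)<G_S(0)$. Then there is a unique scale $\theta$ with $\varphi_T=\theta\circ G_T$ for all $T\in\mathcal C$.*

*Proof:* Put $\theta(0):=0$ and

$$\theta(t):=\sup\{\varphi_F(0):F\text{ regular},\ G_F(0)<t\}\quad\text{for }0<t\le\infty.$$

This function is nondecreasing and left-continuous. Let $S\in\mathcal C$ and $t:=G_S(0)$. If $t>0$, the hypothesis gives $\varphi_S(0)\ge\theta(t)$, while Lemma A.1 and (R3) give $\varphi_S(0)\le\theta(t)$. If $t=0$, both numbers vanish. By translation, $\varphi_S=\theta\circ G_S$.

For the identity on $\mathbb R$ this reads $\theta(x^2/4)=\varphi_{\mathrm{Id}}(x)$. Hence $\theta$ is positive away from $0$ and is uniquely determined on $[0,\infty)$. Left-continuity determines $\theta(\infty)$. □

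We can now prove our main result.

**Theorem 4.2 (Uniqueness of $G_T$)** *Let $\mathcal C$ be a class containing the regular maps, $O_1$ and $N_1$; for example, $\mathcal C=\mathcal M$ or $\mathcal C=\mathcal V$. A gap rule $\varphi$ on $\mathcal C$ is natural if and only if there is a scale $\theta$ such that*

$$\varphi_T=\theta\circ G_T\quad\text{for all }T\in\mathcal C.$$

*The scale is unique. If $L\in\mathcal C$, then $G$ is the only normalized natural rule on $\mathcal C$.*

*Proof:* Sufficiency is Proposition 2.1. Let $\varphi$ be natural, and let $T,S\in\mathcal C$ satisfy $G_T(0)\le G_S(0)$. All the operators in Theorem 4.1 ii) belong to $\mathcal C$. The computation (5), with $Z_k$ in place of $Z$, gives $\varphi_T(0)\le\varphi_S(0)$. Hence Lemma 4.1 applies. The last assertion follows from $\theta(t)=\varphi_L(t)$ for $0\le t<\infty$. □

**Corollary 4.1** *Let $\varphi$ be a natural rule on $\mathcal M$ or on $\mathcal V$, with scale $\theta$.*

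*i) Every $\varphi_T$ is quasi-convex. All $\varphi_T$ are convex if and only if $\theta$ is convex on $[0,\infty)$. In that case $\varphi_T$ is infinite wherever $G_T$ is.*

*ii) If $\varphi_{\lambda T}=\lambda\varphi_T$ for all $T$ and $\lambda>0$, or if $\varphi$ is additive on products as in (2), then $\varphi=cG$ for some $c\in(0,\infty]$. Here $\infty\cdot0=0$.*

*iii) The identity $\varphi_{\partial f}=f-\inf f$ cannot hold for all subdifferentials in the class.*

*Proof:* For i), use the convexity of $G_T$ and the identity $\varphi_L=\theta$ on $[0,\infty)$. Note also that a convex scale is unbounded.

For ii), testing on $\lambda L$ or on $L\times L$ gives $\theta(\lambda t)=\lambda\theta(t)$ or $\theta(s+t)=\theta(s)+\theta(t)$. As $\theta$ is nondecreasing, either identity forces $\theta(t)=\theta(1)t$.

In iii), the operator $L$ would force $\theta(t)=t$, and the identity map would force $\theta(t)=2t$. □

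**Remark 4.1** By i), a convex gap rule on $\mathcal M$ that is always finite must violate one of (R1)–(R3). This limits every attempt at finitization in the sense of [3, Remark 3.1]. ◇

### 4.2 Monotone Equations

Theorem 4.2 uses the constraint operator $N_1$. For rules defined only on single-valued maps its conclusion is false (Example 6.4). We now show that quasi-convexity restores it.

An *equation class* is a class of continuous monotone maps $\mathbb R^n\to\mathbb R^n$ that contains $O_1$ and the regular maps, and is closed under pullbacks by injective affine maps. The continuous, the Lipschitz and the $C^\infty$ monotone maps each form such a class.

**Lemma 4.2** *Let $\varphi$ be a natural rule on an equation class $\mathcal C$. Then $\varphi_{F^B}(x)\le\varphi_F(Bx)$ for every $F\in\mathcal C$ and every injective affine map $B$.*

*Proof:* By (R1), we may assume that $B$ is not onto. Choose a matrix $C$, with $r$ columns, such that $B_k(x,u):=Bx+Cu/k$ is invertible. The maps $F^{B_k}$ converge pointwise, and hence in graph, to $F^B\times O_r$. Therefore

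$$\varphi_{F^B}(x)=\varphi_{F^B\times O_r}(x,0)\le\liminf_k\varphi_{F^{B_k}}(x,0)=\varphi_F(Bx).\qquad\square$$

**Theorem 4.3 (Uniqueness for equations)** *Let $\varphi$ be a natural rule on an equation class $\mathcal C$, and suppose that every $\varphi_F$ is quasi-convex. Then there is a unique scale $\theta$ with $\varphi_F=\theta\circ G_F$ for all $F\in\mathcal C$.*

*Proof:* We verify the hypothesis of Lemma 4.1. Let $F$ be regular on $\mathbb R^n$, let $S\in\mathcal C$, and suppose that $G_F(0)<G_S(0)$. We shall embed an approximation of $F$ in a larger problem. That problem will have gap at most $\varphi_S(0)$ at each vertex of a simplex centred at the origin.

Choose $w$ with $s:=-\langle w,S(w)\rangle>G_F(0)$. Then choose an integer $k\ge1$ such that $cs>G_F(0)$, where $c:=k/(k+1)$. Let $v_0,\dots,v_k$ be unit vectors in $\mathbb R^k$ forming a regular simplex, so that

$$\sum_i v_i=0,\qquad\langle v_i,v_j\rangle=-1/k\quad(i\ne j).$$

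Put $p_i:=(0,v_i)\in\mathbb R^n\times\mathbb R^k$. On $D:=(\mathbb R^n\times\{0\})\cup\{p_0,\dots,p_k\}$ define

$$H(y,0):=(F(y),0),\qquad H(p_i):=(0,cs\,v_i).$$

The map $H$ is Lipschitz. It is strongly monotone on each of the two parts of $D$. Between the parts we have

$$\langle H(y,0)-H(p_i),(y,0)-p_i\rangle=\langle F(y),y\rangle+cs.$$

The right side is at least $cs-G_F(0)>0$, and it grows quadratically because $F$ is strongly monotone. It therefore dominates a positive multiple of $\|y\|^2+1=\|(y,0)-p_i\|^2$. So $H$ is strongly monotone on $D$.

Given $\varepsilon>0$, Lemma A.2 provides a regular map $Z$ with $\|Z-H\|\le\varepsilon$ on $D$ and $Z(p_i)=H(p_i)$ for all $i$.

Next consider the affine maps $B_j(y,\tau):=c(1-\langle v_j,\tau\rangle)w$. They satisfy $B_jp_j=0$ and $B_jp_i=w$ for $i\ne j$, and

$$S^{B_j}(p)=\big(0,\,-c\langle w,S(B_jp)\rangle v_j\big). \tag{10}$$

Set

$$W:=Z+\sum_{j=0}^kS^{B_j},\qquad Z_i:=Z+\sum_{j\ne i}S^{B_j}.$$

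These maps belong to $\mathcal C$, since each is the pullback of a product $Z\times S\times\dots\times S$ by an injective affine map. By (10),

$$Z_i(p_i)=\Big(0,\ cs\,v_i+cs\sum_{j\ne i}v_j\Big)=0.$$

Moreover, $W$ is the pullback of $S\times Z_i$ by $p\mapsto(B_ip,p)$. Lemma 4.2 and (R2) give

$$\varphi_W(p_i)\le\varphi_{S\times Z_i}(0,p_i)=\varphi_S(0).$$

The origin is the barycentre of the $p_i$, so quasi-convexity yields $\varphi_W(0)\le\varphi_S(0)$.

Let $F_\varepsilon$ be the pullback of $W$ by $y\mapsto(y,0)$. By (10), $F_\varepsilon(y)$ is the first component of $Z(y,0)$, so $\|F_\varepsilon-F\|\le\varepsilon$ everywhere. Lemma 4.2 gives $\varphi_{F_\varepsilon}(0)\le\varphi_W(0)\le\varphi_S(0)$. Letting $\varepsilon\to0$ and using (R3), we obtain $\varphi_F(0)\le\varphi_S(0)$. □

## 5 Error Bounds for Natural Rules

Distances in $\mathbb R^n\times\mathbb R^n$ are Euclidean, as in [3].

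### 5.1 General Operators

For $\varphi=G$ the next estimates are standard consequences of Carlier's inequality [10]. The new point is that they pass to other natural rules and cannot be improved by changing the rule.

**Theorem 5.1** *Let $\varphi$ be a natural rule on $\mathcal C$, with scale $\theta$, as in Theorem 3.1, 4.2 or 4.3. For $T\in\mathcal C$ and all $x$,*

$$\varphi_T(x)\ge\theta\Big(\tfrac12\,d^2_{\operatorname{gph}T}(x,0)\Big). \tag{11}$$

*If $T$ is $\rho$-strongly monotone and $0\in T(\bar x)$, then*

$$\varphi_T(x)\ge\theta\Big(\tfrac\rho4\,\|x-\bar x\|^2\Big). \tag{12}$$

*In the settings of Theorems 4.2 and 4.3, equality holds in (11) for $T=\mathrm{Id}$ and in (12) for $T=\rho\,\mathrm{Id}$.*

*Proof:* In each setting $\varphi_T\ge\theta\circ G_T$. Write $x=y+\lambda y^*$ with $(y,y^*)\in\operatorname{gph}T$. Then (1) gives Carlier's inequality $G_T(x)\ge\|x-y\|^2/\lambda$.

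For $\lambda=1$ we have $d^2_{\operatorname{gph}T}(x,0)\le2\|x-y\|^2$, which proves (11). For $\lambda=1/\rho$, strong monotonicity gives $\|y-\bar x\|\le\|y^*\|/\rho=\|x-y\|$. Thus $\|x-\bar x\|\le2\|x-y\|$, which proves (12).

The equality cases follow from $G_{\rho\,\mathrm{Id}}(x)=\rho\|x\|^2/4$ and $d^2_{\operatorname{gph}\mathrm{Id}}(x,0)=\|x\|^2/2$. □

### 5.2 Convex Minimization

On $\mathcal D$ the choice of rule does affect the constant. The proof below integrates a lower bound on the slope, a familiar device in the theory of nonlinear error bounds [16].

**Theorem 5.2** *For every proper lower semicontinuous convex function $f$ on $\mathbb R^n$ and all $x,x^*$,*

$$f(x)+f^*(x^*)-\langle x,x^*\rangle\ge\frac\pi4\,d^2_{\operatorname{gph}\partial f}(x,x^*). \tag{13}$$

*For a normalized natural rule $\varphi$ on $\mathcal D$, the largest $c$ such that $\varphi_{\partial f}(x)\ge c\,d^2_{\operatorname{gph}\partial f}(x,0)$ for all $f$ and $x$ lies in $[1/2,\pi/4]$. It equals $1/2$ for $G$ and $\pi/4$ for $f-\inf f$.*

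*Proof:* After subtracting a linear function we may take $x^*=0$. We may also assume that $f(x)<\infty$ and $d:=d_{\operatorname{gph}\partial f}(x,0)>0$. Let $m(r)$ be the minimum of $f$ on the closed ball of radius $r$ about $x$.

Fix $0<r<d$ and a minimizer $y_r$. The interior of the ball meets $\operatorname{dom}f$, so there is $y^*\in\partial f(y_r)$ with $-y^*$ normal to the ball at $y_r$. By the definition of $d$, we have $\|y^*\|\ge\sqrt{d^2-r^2}>0$. Hence $\|x-y_r\|=r$ and $y^*=\|y^*\|(x-y_r)/r$. The subgradient inequality now gives

$$m(r')-m(r)\ge(r-r')\sqrt{d^2-r^2}\quad\text{for }0\le r'<r.$$

Summing over finer and finer partitions, we obtain

$$f(x)-\inf f\ge\int_0^d\sqrt{d^2-r^2}\,dr=\frac\pi4d^2,$$

which is (13).

For sharpness, define $f$ on $\mathbb R$ by letting $f'(y)$ equal $0$ for $y\le-1$, $\sqrt{1-y^2}$ for $-1\le y\le0$, and $1$ for $y\ge0$. Then $d_{\operatorname{gph}\partial f}(0,0)=1$ and $f(0)-\inf f=\pi/4$. This example and (7) give $c\le\pi/4$, while (11) gives $c\ge1/2$. The identity map shows that $c=1/2$ for $G$. □

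## 6 Limiting Examples

The first three examples are normalized gap rules on $\mathcal M$ consisting of convex functions. Each satisfies two of (R1)–(R3) and is somewhere smaller than $G$. Thus every condition is needed even for minimality.

**Example 6.1 (Without (R1))** Put

$$\varphi_T(x):=\inf_y\{G_T(y)+\|x-y\|\}.$$

This function is convex and has the same zeros as $G_T$, and $\varphi_L(t)=t$ for $t\ge0$. Condition (R2) follows from (2). For (R3), note that near-minimizers $y$ stay bounded when the values do, and apply (3). The rule is invariant under translations and orthogonal maps. Yet on $\mathbb R$ we have $\varphi_{\mathrm{Id}}(4)=3<4=G_{\mathrm{Id}}(4)$. So rigid motions do not suffice in (R1). ◇

**Example 6.2 (Without (R2))** For $T$ acting on $\mathbb R^n$, put $\varphi_T:=G_T/n$. ◇

**Example 6.3 (Without (R3))** Put $\varphi_T:=G_T$ if $T$ has a zero, and $\varphi_T:=G_T/2$ otherwise. Solvability is unaffected by the operations in (R1) and (R2), so both conditions hold. For $T(x)=e^x$ we get $\varphi_T(x)=e^{x-1}/2<G_T(x)$. ◇

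**Example 6.4 (Equations without quasi-convexity)** On the class of continuous monotone maps, let

$$\psi_F(x):=\sup_y\ \tfrac12\Big\langle F(y)+F\Big(\frac{x+y}2\Big),\,x-y\Big\rangle.$$

By monotonicity, $\psi_F\ge G_F$ and $\psi_F$ vanishes at the zeros of $F$. The rule satisfies (R1), and it satisfies (R2) because it is additive on products.

Graph convergence $F_k\to F$ in this class implies pointwise convergence. Indeed, monotonicity against graph points converging to $(x\pm e_i,F(x\pm e_i))$ bounds $F_k(x)$, and its only possible cluster point is $F(x)$. Hence (R3) holds as well.

For the identity on $\mathbb R$ at $x=\sqrt8$, we find $G=2$ and $\psi=8/3$. For $F(y)=\min\{y,1\}$ at $x=3$, we find $G=\psi=2$. Thus $\psi$ is not a function of $G$. Quasi-convexity cannot be omitted from Theorem 4.3, nor $N_1$ from Theorem 4.2. ◇

**Example 6.5 (Fixed dimension)** The hypotheses of Proposition 3.1 do not force $\varphi$ to be a multiple of $G$. For $n=1$ every maximal monotone operator is a subdifferential, and $f-\inf f$ satisfies them. For $n\ge2$, take $G_T$ on subdifferentials and $2G_T$ on all other operators. Here (R3) holds because cyclic monotonicity passes to graph limits. ◇

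## Appendix

We prove the two approximation results used in Section 4. Convolution with a smooth, compactly supported probability density preserves Lipschitz constants and moduli of strong monotonicity. As the support shrinks to the origin, it approximates any Lipschitz map uniformly.

**Lemma A.1** *Every maximal monotone operator $T$ is the graph limit of regular maps $F_k$. If $0\in T(0)$, they can be chosen with $F_k(0)=0$. Otherwise they can be chosen with $G_{F_k}(0)<G_T(0)$.*

*Proof:* For $k\ge2$ let $H_k:=(1-1/k)T_{1/k}+\mathrm{Id}/k$. This map is Lipschitz and strongly monotone. Given $0<\varepsilon_k\le1/k$, we mollify $H_k$ and add a constant to obtain a regular map $F_k$ with

$$F_k(0)=H_k(0),\qquad\sup\|F_k-H_k\|\le\varepsilon_k.$$

For $(y,y^*)\in\operatorname{gph}T$ we have $F_k(y+y^*/k)\to y^*$, so $F_k\to T$. If $0\in T(0)$, then $F_k(0)=0$. If $G_T(0)=\infty$, the required inequality holds because $G_{F_k}$ is finite.

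Suppose finally that $0<G_T(0)<\infty$. Writing an arbitrary point as $p=y+y^*/k$ with $(y,y^*)\in\operatorname{gph}T$, we get

$$-\langle F_k(p),p\rangle\le\Big(1-\frac1k\Big)G_T(0)-\frac{\|p\|^2}k+\varepsilon_k\|p\|\le\Big(1-\frac1k\Big)G_T(0)+\frac{k\varepsilon_k^2}4.$$

It suffices to choose $\varepsilon_k$ with $k^2\varepsilon_k^2<4G_T(0)$. □

Kirszbraun's theorem [17] states that a Lipschitz map from a subset of $\mathbb R^r$ into $\mathbb R^r$ extends to all of $\mathbb R^r$ with the same Lipschitz constant. Its use for extending monotone maps goes back to Minty.

**Lemma A.2** *Let $H:D\to\mathbb R^r$ be Lipschitz and strongly monotone on a set $D\subseteq\mathbb R^r$. Let $P\subseteq D$ be finite and let $\varepsilon>0$. Then there is a regular map $Z$ on $\mathbb R^r$ with $\|Z-H\|\le\varepsilon$ on $D$ and $Z=H$ on $P$.*

*Proof:* Let $H$ have Lipschitz constant $\Lambda$ and modulus $\mu$, where $0<\mu\le\Lambda$, and put $\tau:=\mu/\Lambda^2$. Then $\mathrm{Id}-\tau H$ has Lipschitz constant at most $\sqrt{1-\mu^2/\Lambda^2}<1$. Extend it to a map $K$ on $\mathbb R^r$ with the same bound. Then $(\mathrm{Id}-K)/\tau$ is a Lipschitz, strongly monotone extension of $H$. Let $H_\delta$ be its mollification at radius $\delta$.

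Fix smooth, compactly supported functions $\chi_p$, $p\in P$, with $\chi_p(p)=1$ and $\chi_p=0$ at the other points of $P$. Put

$$Z:=H_\delta+\sum_{p\in P}\chi_p\,\big(H(p)-H_\delta(p)\big).$$

Then $Z=H$ on $P$. As $\delta\to0$, the sum and its derivative tend uniformly to zero, while $H_\delta$ keeps a fixed modulus of strong monotonicity. Hence $Z$ has the required properties for small $\delta$. □
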